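# Doubly exponential coverage accuracy of bias-corrected confidence intervals with an unbiased Gaussian pilot

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence interval centred at a spectral cut-off estimator can be widened according to an estimate of its bias, computed from a less regularised pilot estimator. We ask how small the coverage error can be if the half-length may be any nondecreasing function of the absolute estimated bias. The errors are Gaussian, the operator and the variance are known, and the regularisation parameters are non-random. The target is the mean of the pilot, which is the parameter of interest when the pilot is unbiased. Let $\varepsilon$ be the variance of the estimated bias divided by that of the pilot. As $\varepsilon\to0$, the usual plug-in correction has a worst-case error at least of order $\varepsilon$. At every confidence level above one half, we construct a monotone correction with error at most $\exp(-e^{c/\varepsilon})$, uniformly in the bias. We also prove a lower bound $\exp(-e^{C/\varepsilon})$ for all monotone corrections. It holds at confidence levels above 90%, outside a set of levels of arbitrarily small measure.

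**Key Words:** Bias-correction; coverage error; inverse problem; similar test; spectral cut-off.

## 1 Introduction

Regularised estimators in functional linear regression and instrumental regression typically have a bias as large as their standard deviation. Florens et al. (2016), adapting an idea of Hall and Horowitz (2013), keep such an estimator as the centre of their confidence interval. They estimate its bias from a pilot estimator, and use the critical value that would be correct if this estimate were the true bias. The coverage error tends to zero when the bias is estimated precisely enough.

Substitution is only one way to turn an estimated bias into a critical value. This note asks how accurate the best way is, requiring only that a larger absolute estimated bias should never give a shorter interval. Let $1-\delta$ be the nominal level, and $\varepsilon$ the variance of the estimated bias relative to that of the pilot. Let $\Delta^*$ be the infimum, over all such corrections, of the worst coverage error over all values of the bias. We prove that, for small $\varepsilon$,
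$$\exp(-e^{C/\varepsilon})\le\Delta^*\le\exp(-e^{c/\varepsilon}).\tag{1.1}$$
The upper bound holds for every $\delta<1/2$, and the interval that achieves it never undercovers. The lower bound holds for $\delta$ in any compact subinterval of $(0,0.1]$, outside a set that may depend on $\varepsilon$ and has measure $O(1/C)$. We do not obtain it at a prescribed individual level.

We assume Gaussian errors, a known operator and variance, and non-random regularisation parameters. Coverage refers to the mean of the pilot. A bias of the pilot contributes a separate term, given in (2.2), which our correction does not remove.

The two exponentials in (1.1) have different origins. Successive corrections of the critical value reduce the error to $e^{-c/\varepsilon}$, and then meet an obstruction. An exponentially small randomisation removes the obstruction. A monotone function can imitate this randomisation by oscillating at an exponentially large frequency, and Gaussian noise damps the effect of the oscillation exponentially in that frequency.

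For intervals of this form we know of no earlier rate for the best coverage error, and of no lower bound. Calonico et al. (2018) study coverage errors of recentred intervals, which stem from non-normality and residual bias. Armstrong and Kolesár (2020), Kaplan and Liu (2025) and Lin et al. (2026) keep a biased centre, but rely on a bound for the bias. Our problem is also one of finding a nearly similar test that two normal means have the same sign, with correlation $2\varepsilon-1$. For zero correlation, similar tests of a different shape appear in Berger (1989) and Miller et al. (2024); see also van Garderen and van Giersbergen (2021). Kim (2026) reviews the correlated case, where nearly similar tests have been computed numerically. In the Behrens–Fisher problem, the contrast between successive corrections and exactness goes back to Welch (1947) and Linnik (1964).

The proofs borrow several ideas. Iteration on shrinking complex domains is due to Neishtadt (1984). Replacing randomisation by oscillation is in the spirit of Dvoretzky et al. (1951). The obstruction is a splitting of separatrices (see Gelfreich and Lazutkin (2001)), and we bound it by subharmonicity in a parameter, as Herman (1983) did for Lyapunov exponents.

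Sections 2 and 3 describe the estimators and the intervals. Section 4 constructs an exact randomised critical value, from which Section 5 derives the upper bound. Section 6 identifies the obstruction, and Section 7 proves the lower bound.

## 2 Spectral cut-off estimation with two regularisation parameters

Let $Y=K\varphi+U$, where $K$ is a known bounded operator from a Hilbert space to $\mathbb R^n$, and $U\sim N(0,\sigma^2I_n)$ with $\sigma$ known. In functional linear regression $(K\varphi)_i$ is the scalar product of $\varphi$ with the $i$-th curve. In instrumental regression it is a conditional expectation given the $i$-th instrument. With $(\lambda_j,\varphi_j,\psi_j)$ the singular system of $K$, the cut-off estimator of $\theta=\langle\varphi,\mu\rangle$ is
$$\hat\theta_\alpha=\sum_{\lambda_j>\alpha}\lambda_j^{-1}\langle Y,\psi_j\rangle\langle\mu,\varphi_j\rangle .$$
Denote its mean by $\theta_\alpha$ and its variance by $\tau_\alpha^2$.

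Fix $0\le\rho<\alpha$ with $0<\tau_\alpha<\tau_\rho$. The pilot is $\hat\theta_\rho$, and the estimated bias is $\hat b_{\alpha\rho}=\hat\theta_\alpha-\hat\theta_\rho$. Put $\varepsilon=1-\tau_\alpha^2/\tau_\rho^2$ and $b=(\theta_\alpha-\theta_\rho)/\tau_\rho$. Since $\hat\theta_\alpha$ and $\hat b_{\alpha\rho}$ use disjoint sets of singular vectors, the variables
$$X=\frac{\hat\theta_\alpha-\theta_\rho}{\tau_\rho}\sim N(b,1-\varepsilon),\qquad W=\frac{\hat b_{\alpha\rho}}{\tau_\rho}\sim N(b,\varepsilon)\tag{2.1}$$
are independent. As $\varphi$ varies, $b$ takes every real value.

Consider an interval $I$ centred at $\hat\theta_\alpha$ whose length is a function of $W$. Conditioning on $W$ gives
$$|\Pr(\theta\in I)-\Pr(\theta_\rho\in I)|\le\frac{|\theta_\rho-\theta|}{\sqrt{2\pi}\,\tau_\alpha}.\tag{2.2}$$
We study the coverage of $\theta_\rho$. For $\rho=0$ this is the identified part of $\theta$.

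The mean squared error of $\hat b_{\alpha\rho}$ is $(\theta_\rho-\theta)^2+\tau_\rho^2-\tau_\alpha^2$. Florens et al. (2016, Section 6) work under the condition that it is $o(\tau_\alpha^2)$. This means exactly that $\varepsilon$ and the bound in (2.2) tend to zero. The condition is restrictive: if $\tau_\alpha$ grows like a power of $1/\alpha$, it requires $\rho/\alpha\to1$. Proposition 3.1 applies to every $\varepsilon$, and our other results to small $\varepsilon$.

## 3 Confidence intervals

Let $0<\delta<1/2$. Write $\phi$ for the standard normal density, $Q$ for its upper tail, $z=Q^{-1}(\delta)$ and $z'=Q^{-1}(\delta/2)$.

A *rule* is an even Borel function $h:\mathbb R\to[0,\infty)$. It is *monotone* if it is nondecreasing on $[0,\infty)$. The interval $\hat\theta_\alpha\pm\tau_\rho h(W)$ misses $\theta_\rho$ when $|X|>h(W)$. Define
$$\Delta(h)=\sup_{b\in\mathbb R}\big|\Pr(|X|>h(W))-\delta\big|,\qquad\Delta^*(\varepsilon,\delta)=\inf_{h\text{ monotone}}\Delta(h).$$

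Put $T=\varepsilon X+(1-\varepsilon)W$, $V=X-W$ and $v=\varepsilon(1-\varepsilon)$. Then $T\sim N(b,v)$ and $V\sim N(0,1)$ are independent. The probability of a miss is $E\,m_h(T)$, where
$$m_h(t)=\Pr\big(|t+(1-\varepsilon)V|>h(t-\varepsilon V)\big)$$
does not depend on $b$. Given $T=t$, we have $X>h(W)$ if and only if $A(W)<t$, where
$$A(w)=(1-\varepsilon)w+\varepsilon h(w).$$

Suppose that $\varepsilon\le1/4$ and that $h$ is 2-Lipschitz. Then $A$ has slope in $[1/4,2]$, and
$$m_h(t)=Q(P(t))+Q(P(-t)),\qquad P(t)=h(w)-w,\quad w=A^{-1}(t)=t-\varepsilon P(t).\tag{3.1}$$
In this case $P$ and $m_h$ have Lipschitz constants bounded by an absolute constant. Adding $\kappa>0$ to $h$ increases $P$ by an amount in $[\kappa/2,4\kappa]$.

Let $q(w)$ solve $Q(q-w)+Q(q+w)=\delta$, and put $p_0(w)=q(w)-w$. Differentiation gives $q'(w)=\tanh(wq(w))$. Hence $q$ is a monotone 1-Lipschitz rule, and $p_0$ decreases to $z$. The interval of Florens et al. (2016) has the rule $\sqrt{1-\varepsilon}\,q(w/\sqrt{1-\varepsilon})$. The rule $q$ is obtained by replacing $\tau_\alpha$ by $\tau_\rho$ in their procedure.

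**Proposition 3.1.** *Let $0<\varepsilon<1$.*

1. *The coverage of the interval of Florens et al. (2016) tends to $1-Q(z\sqrt{1-\varepsilon})$ as $b\to\infty$.*
2. *The rule $q$ satisfies $\delta-C\varepsilon\le m_q\le\delta$ for an absolute constant $C$. In particular it never undercovers.*

**Proof.** As $b\to\infty$, their rule evaluated at $W$ equals $W+z\sqrt{1-\varepsilon}+o_P(1)$, while $|X|=W+V$ with probability tending to one. This proves 1.

For 2, fix $t$. A miss occurs when $V>p_0(W)$ or $V<-p_0(-W)$, where $W=t-\varepsilon V$. Let $v_1$ and $v_2$ be values of $V$ of these two kinds, with corresponding values $w_1$ and $w_2$. Then $v_2<0<v_1$, so $w_2>w_1$ and
$$Q(v_1)+Q(-v_2)\le Q(p_0(w_1))+Q(p_0(-w_1))=\delta .$$
Taking the supremum over $v_1$ and $v_2$ gives $m_q(t)\le\delta$. If only one kind occurs, use $p_0>z$.

For the lower bound we may take $\varepsilon\le1/4$. Then (3.1) gives $|P(t)-p_0(t)|\le2\varepsilon P(t)$, and $x\phi(x)$ is bounded. □

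The error of the plug-in interval is thus at least $\varepsilon z\phi(z)/2+o(\varepsilon)$.

From now on $\varepsilon$ is sufficiently small. The positive constants $c$ and $C$ may change from line to line. They depend only on $\delta$, and in Sections 6 and 7 only on a compact range of values of $\delta$.

## 4 Properties of a randomised critical value

For complex $t$, put $\langle t\rangle=1+|\operatorname{Re}t|$ and $D_s=\{t:|\operatorname{Im}t|<s\langle t\rangle\}$. Let $\|\cdot\|_s$ be the supremum norm on $D_s$. Call a function *admissible* if it is holomorphic, even, and real on $\mathbb R$.

There is an $s_0\in(0,1/8)$ such that $q$ has an admissible extension to $D_{2s_0}$ with the following properties: $q'$ is bounded, $p_0$ is bounded for $\operatorname{Re}t\ge0$, and
$$J(t)=\phi(p_0(t))+\phi(p_0(-t))$$
is bounded away from zero. Near a compact real interval this follows from the implicit function theorem. For large $t$ with $|\arg t|<\pi/6$, $p_0(t)$ is the fixed point near $z$ of the contraction $p\mapsto Q^{-1}(\delta-Q(p+2t))$, and it tends to $z$.

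Since $p_0(-t)=p_0(t)+2t$, the values of $p_0$ stay within a bounded distance of the sector $|\arg x|\le\pi/8$. Note also that $(1+|x|)^2\phi(x)$ is bounded within any bounded distance of the sector $|\arg x|\le\pi/6$.

Let $\gamma(w)=w^2/(1+w^2)$ and $0<\eta\le\varepsilon$. For an admissible $f$, consider the rules
$$H(w,y)=q(w)+f(w)+\eta y\gamma(w),\qquad-1\le y\le1 .$$
The factor $\gamma$ vanishes where $q'$ does, which will preserve monotonicity. Let $P_y(t)$ and $w_y(t)$ be the quantities $P(t)$ and $w$ of (3.1) for the rule $H(\cdot,y)$. If $y$ is drawn uniformly, the conditional error is
$$R_f(t)=\frac12\int_{-1}^1\big[Q(P_y(t))+Q(P_y(-t))\big]\,dy-\delta .$$

**Lemma 4.1.** *There is an admissible $f$ on $D_{s_0/2}$, with $\|f\|_{s_0/2}\le C\varepsilon$, such that $P_y$ and $R_f$ are holomorphic on $D_{s_0/4}$ and satisfy there*
$$|P_y-p_0|\le C\varepsilon(1+|p_0|),\qquad|R_f|\le e^{-c_0/\varepsilon}.\tag{4.1}$$
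*The constants $C$ and $c_0>0$ do not depend on $\eta$.*

**Proof.** Let $s\le s_0$, let $f$ be admissible with $\|f\|_s\le M\varepsilon$, and put $d=B\varepsilon$ with $B\ge4M$ large. Until $M$ and $B$ are fixed, constants may depend on $M$ but not on $B$.

For $t\in D_{s-d}$, the disc of radius $d\langle t\rangle/2$ about $t$ lies in $D_s$. On the disc of half that radius, Cauchy's inequality gives $|f'|\le1$. Hence $|\partial_wH|\le C$ and $|H(w,y)-w|\le C\langle t\rangle$ there. For large $B$ and small $\varepsilon$, the map $w\mapsto t-\varepsilon(H(w,y)-w)$ is a contraction of this smaller disc. Its fixed point $w_y(t)$ is holomorphic in $t$, and
$$|w_y(t)-t|\le C\varepsilon\langle t\rangle,\qquad|P_y-p_0|\le C\varepsilon(1+|P_y|).$$
This gives the first bound in (4.1). It follows that $Q(P_y)-Q(p_0)$ and $\phi(P_y)-\phi(p_0)$ are $O(\varepsilon)$. The case $f=0$, $M=0$ yields $\|R_0\|_{s_0-d}\le C_0\varepsilon$. We now fix $M=2C_0\|1/J\|_{s_0}$.

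The derivative of $P_y(t)$ with respect to $f$, in an admissible direction $g$, is
$$\frac{g(w_y(t))}{1-\varepsilon+\varepsilon\,\partial_wH(w_y(t),y)} .$$
By Cauchy's inequality, $|g(w_y(t))-g(t)|\le C\|g\|_s/B$. As $g$ is even, the derivative $\dot R_f[g]$ of $R_f$ therefore satisfies
$$\|\dot R_f[g]+Jg\|_{s-d}\le C(\varepsilon+1/B)\|g\|_s.\tag{4.2}$$
Fix $B$ so large that $C(\varepsilon+1/B)\|1/J\|_{s_0}\le1/2$ for small $\varepsilon$.

Put $f_0=0$ and $f_{j+1}=f_j+R_{f_j}/J$, so that $f_j$ is defined on $D_{s_0-jd}$. Integrating (4.2) from $f_j$ to $f_{j+1}$ shows by induction that
$$\|R_{f_j}\|_{s_0-(j+1)d}\le2^{-j}C_0\varepsilon,\qquad\|f_j\|_{s_0-jd}\le(1-2^{-j})M\varepsilon .$$
Stop at $j=\lfloor s_0/(2B\varepsilon)\rfloor$. □

Fix $\eta=e^{-c_0/(3\varepsilon)}$ and the corresponding $f$, so that $|R_f|\le\eta^3$. We next remove the remaining error by changing the distribution of $y$ slightly.

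**Proposition 4.2.** *There is a function $y^*(w,\omega)$ on $\{|\operatorname{Im}w|<\varepsilon^6\}\times[0,1]$, admissible in $w$, which is bounded by an absolute constant together with its first derivatives, such that*
$$\int_0^1\Pr\big(|X|>H(W,y^*(W,\omega))\big)\,d\omega=\delta\qquad\text{for all }b.\tag{4.3}$$

**Proof.** Write $u\lesssim u'$ when $|u|\le\varepsilon^{-C}u'$. The *band* is the set of points $(x,w)$ with $x=\pm H(w,y)$ and $|y|\le1$. For $w\ne0$, we use $(w,y)$ as coordinates on each of its two halves.

Let $\Psi_0(x,w)$ be the proportion of $y\in[-1,1]$ for which $H(w,y)<|x|$. It equals $(1+y)/2$ in the band, and $E(\Psi_0(X,W)\mid T=t)=\delta+R_f(t)$.

Define $\beta=\gamma(w)(1-y^2)^2$ in the band and $\beta=0$ elsewhere. This function is Lipschitz in $(x,w)$ and even in each variable. Changing variables from $V$ to $y$ gives
$$\bar\beta(t):=E(\beta\mid T=t)=\eta\sum_\pm\int_{-1}^1\frac{\gamma(w_y(\pm t))^2(1-y^2)^2\,\phi(P_y(\pm t))}{1-\varepsilon+\varepsilon\,\partial_wH(w_y(\pm t),y)}\,dy .$$
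Thus $\bar\beta$ is admissible and $O(\eta)$ on $D_{s_0/4}$.

For $0\le t\le1$ we have $c\le P_y(-t)\le C$, and so $|w_y(-t)|\ge c\varepsilon$. For $t\ge1$, $P_y(t)$ is bounded and $w_y(t)\ge1/2$. Hence $\bar\beta\ge c\eta\varepsilon^4$ on $\mathbb R$. By Cauchy's inequality, $|\bar\beta|\ge c\eta\varepsilon^4$ on the strip $|\operatorname{Im}t|<\varepsilon^5$.

Let $\phi_v$ be the $N(0,v)$ density. Choose the real number $\kappa$ so that $R=R_f-\kappa\bar\beta$ satisfies $\int R\phi_v=0$. Then $\kappa\lesssim\eta^2$ and $R\lesssim\eta^3$. The function
$$G(t)=-\int_0^\infty R(t+u)\,e^{-(2tu+u^2)/(2v)}\,du$$
solves Stein's equation $(G\phi_v)'=R\phi_v$. Since $R$ is even and has mean zero, $G(0)=0$ and $G$ is odd. Estimating the integral for $\operatorname{Re}t\ge0$ gives $G\lesssim\eta^3/\langle t\rangle$ on the strip. Therefore $g=G/\bar\beta$ satisfies $g\lesssim\eta^2/\langle t\rangle$ and $g'\lesssim\eta^2$ for $|\operatorname{Im}t|<\varepsilon^5/2$.

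Use the coordinates $t=\varepsilon x+(1-\varepsilon)w$ and $t'=-\varepsilon x+(1-\varepsilon)w$ in the plane. Let $\Pi(t,t')$ be their joint density when $b=0$. The reflection $x\mapsto-x$ exchanges $t$ and $t'$ and preserves $\Pi$. Put
$$\chi=\frac{\partial_t\big(g(t)\beta\Pi\big)}{\Pi}=g'(t)\beta+g(t)\,\partial_t\beta-\frac{x+w}{2v}\,g(t)\beta .$$
The band meets each coordinate line in a bounded set. Hence, almost everywhere,
$$\int\chi\Pi\,dt'=(g\bar\beta\phi_v)'=R\phi_v,\qquad\int\chi\Pi\,dt=0 .$$
It follows that
$$\Psi(x,w)=\Psi_0(x,w)-\kappa\beta(x,w)-\chi(x,w)-\chi(-x,w)$$
has conditional mean $\delta$ given $T$. The conditional law is free of $b$, so $E\Psi(X,W)=\delta$ for every $b$. Moreover $\Psi=\Psi_0$ outside the band, and $\Psi$ is even in each variable because $g$ is odd.

On the two halves of the band,
$$\gamma(w)\,\partial_ty=\frac1\eta\Big(\pm\frac1{2\varepsilon}-\frac{\partial_wH}{2(1-\varepsilon)}\Big).$$
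For complex $(w,y)$ with $|\operatorname{Im}w|<2\varepsilon^6$ and $|y|<2$, the function $\partial_t\beta$ is therefore holomorphic and $\lesssim1/\eta$. On this set we also have $|\operatorname{Im}t|<\varepsilon^5/2$ and $|x+w|\le C\langle t\rangle$. Consequently, as a function of $(w,y)$, the difference $\Psi-(1+y)/2$ is holomorphic and $\lesssim\eta$. It vanishes at $y=\pm1$. Its first derivatives are $\lesssim\eta$ for $|\operatorname{Im}w|<\varepsilon^6$ and $|y|\le3/2$.

By contraction, the equation $\Psi=\omega$ has a unique solution $y^*(w,\omega)$ in $|y|\le3/2$, with the stated regularity. For real $w\neq0$, $\Psi$ increases from 0 to 1 as $y$ runs through $[-1,1]$. Thus the set of $\omega$ with $H(w,y^*(w,\omega))<|x|$ has measure $\Psi(x,w)$, which proves (4.3). □

## 5 Coverage error: upper bound

We now replace the random number $\omega$ by a rapidly oscillating function of the estimated bias.

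**Proposition 5.1.** *Let $0<\delta<1/2$. There are $c,C>0$ such that, for all small $\varepsilon$, some monotone 2-Lipschitz rule $h$ satisfies $\sup|h-q|\le C\varepsilon$ and*
$$1-\delta\le\Pr\big(|\hat\theta_\alpha-\theta_\rho|\le\tau_\rho h(W)\big)\le1-\delta+\exp(-e^{c/\varepsilon})\qquad\text{for all }\varphi .$$

**Proof.** Let $\Lambda(u)$ be the distance from $u$ to $2\mathbb Z$. Put $N=\eta^{-1/2}$ and
$$h_1(w)=H\big(w,y^*(w,\Lambda(Nw))\big).$$
This function is even, and $|h_1-q|\le C\varepsilon$. On $\mathbb R$, both $f'$ and $f''$ are $O(\varepsilon)$, and $f'(0)=0$. Both $\gamma$ and $\gamma'$ are $O(\min(|w|,1))$. Hence, for almost every $w>0$,
$$|h_1'(w)-q'(w)|\le C(\varepsilon+\eta N)\min(w,1).$$
Since $c\min(w,1)\le q'(w)\le1$, the rule $h_1$ is monotone and 2-Lipschitz.

By (2.1), its probability of a miss is $\int\Gamma(w,\Lambda(Nw))\,dw$, where
$$\Gamma(w,\omega)=\phi_\varepsilon(w-b)\sum_\pm Q\Big(\frac{H(w,y^*(w,\omega))\pm b}{\sqrt{1-\varepsilon}}\Big)$$
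and $\phi_\varepsilon$ is the $N(0,\varepsilon)$ density. The function $Q$ is bounded on horizontal strips. Thus $\Gamma$ is holomorphic for $|\operatorname{Im}w|<\varepsilon^6$, and is bounded there by $C\phi_\varepsilon(\operatorname{Re}w-b)$, uniformly in $b$ and $\omega$. The same is true of the Fourier coefficients
$$\Gamma_j(w)=\frac12\int_{-1}^1\Gamma(w,\Lambda(u))\,e^{-i\pi ju}\,du .$$

By (4.3), $\int\Gamma_0=\delta$. For $j\neq0$, moving the contour to $\operatorname{Im}w=\operatorname{sign}(j)\,\varepsilon^6/2$ gives
$$\Big|\int\Gamma_j(w)e^{i\pi jNw}\,dw\Big|\le Ce^{-\pi|j|N\varepsilon^6/2}.$$
Fejér's theorem and dominated convergence now yield $\Delta(h_1)\le Ce^{-N\varepsilon^6}$.

For the rule $h_1$, the quantity $P(|t|)$ is bounded. By (3.1), adding $\kappa\in(0,1)$ to $h_1$ therefore lowers $m_{h_1}$ everywhere by an amount between $c\kappa$ and $C\kappa$. Take $h=h_1+\kappa$, with $\kappa$ a large multiple of $e^{-N\varepsilon^6}$, and recall that $N=e^{c_0/(6\varepsilon)}$. □

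At zero bias, this interval has the same expected length as the uncorrected one, up to a relative error $O(\varepsilon^2)$. Indeed, let $b=0$ and $D=h(W)/\sqrt{1-\varepsilon}-z'$. Then $D=O(\varepsilon+W^2)$, so $ED^2=O(\varepsilon^2)$. Expanding $2EQ(z'+D)=\delta+O(\varepsilon^2)$ gives $ED=O(\varepsilon^2)$. The expected half-length is thus $z'\tau_\alpha(1+O(\varepsilon^2))$. By comparison, the interval centred at the pilot has half-length $z'\tau_\alpha(1+\varepsilon/2+O(\varepsilon^2))$.

Only monotonicity and the Lipschitz bound limited the choice of $N$. Letting $N\to\infty$ shows that, for small fixed $\varepsilon$, the infimum of $\Delta(h)$ over all continuous rules is zero.

## 6 Properties of monotone critical values

We first show that a very small coverage error forces a small conditional error.

**Lemma 6.1.** *Let $0<\xi\le\varepsilon^2$, and let $h$ be monotone with $\Delta(h)\le\exp(-\xi^{-4})$. Then some monotone 1-Lipschitz rule $\tilde h$ satisfies $\sup|m_{\tilde h}-\delta|\le C\xi/\varepsilon$.*

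**Proof.** Fix a probability density $k$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Then $\xi^{-2}k(\cdot/\xi^2)=\phi_v*g$, where $\hat g(u)=\hat k(\xi^2u)e^{vu^2/2}$ and
$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le C\exp(\xi^{-4}/2).$$
We have $|m_h*\phi_v-\delta|\le\Delta(h)$, and $\xi^{-2}k(\cdot/\xi^2)$ has mass $O(\xi)$ outside $(-\xi,\xi)$. Truncating and renormalising, we obtain a density $\bar k$ on $(-\xi,\xi)$ with
$$\sup|m_h*\bar k-\delta|\le C\xi.\tag{6.1}$$

Write $m_h=m^++m^-$, where the terms correspond to $X>h(W)$ and $X<-h(W)$. For $t\ge0$, the second event says that $V<0$ and $|V|>W+h(W)$, with $W=t+\varepsilon|V|$. Hence $m^-$ is nonincreasing on $[0,\infty)$.

The first event is $A(W)<t$, where $W\sim N(t,\varepsilon^2)$ conditionally. So $m^+(t)\ge m^+(0)-t/\varepsilon$ for $t\ge0$. By symmetry $m^+(0)=m^-(0)$. Applying (6.1) at the point $\xi$ gives
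$$m^-(2\xi)\le\delta/2+C\xi/\varepsilon.\tag{6.2}$$

For $w\ge0$ and every $b$, we have $\delta/2\le\Pr(W<w)+\Pr(|X|>h(w))$. Taking $b-w$ equal to a large constant shows that $h(w)\le w+C$. Thus $t_*=\sup_{w\le0}A(w)$ is finite and nonnegative.

On $[0,\infty)$, $A$ increases with slope at least $1-\varepsilon$, possibly with jumps. Put $w(t)=\inf\{w\ge0:A(w)\ge t\}$ and $P(t)=(t-w(t))/\varepsilon$. Then $P$ is $1/\varepsilon$-Lipschitz, and $m^+(t)=Q(P(t))$ for $t>t_*$. For $t\ge t_\circ:=t_*+3\xi$, (6.1) gives
$$Q(P(t))=\delta-(m^-*\bar k)(t)+O(\xi/\varepsilon).$$
By (6.2), the right-hand side lies in $[\delta/3,1/2]$. Since $m^-*\bar k$ is nonincreasing on this range,
$$P(t)\le P(s)+C\xi/\varepsilon\qquad(t\ge s\ge t_\circ).\tag{6.3}$$

Put $w_\circ=w(t_\circ)$ and $h_\circ=w_\circ+P(t_\circ)$, so that $t_\circ=(1-\varepsilon)w_\circ+\varepsilon h_\circ$. For $w>w_\circ$ we have $A(w)\ge t_\circ$ and $P(A(w))=h(w)-w$. By (6.3) and monotonicity,
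$$h(w)\le h_\circ+(w-w_\circ)_++C\xi/\varepsilon\qquad(w\ge0).$$
Therefore $t_*\le\varepsilon h_\circ+C\xi=t_\circ-(1-\varepsilon)w_\circ+C\xi$, which shows that $w_\circ\le C\xi$.

The rule $\tilde h(w)=\inf_{u>w_\circ}\{h(u)+(|w|-u)_+\}$ is monotone and 1-Lipschitz. By (6.3), $\tilde h\le h\le\tilde h+C\xi/\varepsilon$ for $|w|>w_\circ$. The event $|W|\le w_\circ$ has conditional probability $O(\xi/\varepsilon)$. So (3.1) gives $|m_h-m_{\tilde h}|\le C\xi/\varepsilon$. As $m_{\tilde h}$ is Lipschitz, (6.1) completes the proof. □

Now let $h$ be monotone and 1-Lipschitz, and suppose that $\xi_1=\sup|m_h-\delta|$ is small. We follow (3.1) along a sequence of points.

Put $t_0=0$. Given $t_k$, choose $w$ with $A(-w)=-t_k$, and put $t_{k+1}=A(w)$ and $p_{k+1}=P(t_{k+1})$. Evenness of $h$ gives $t_k+t_{k+1}=2(1-\varepsilon)w$ and $P(-t_k)=p_{k+1}+2w$. Also $w=t_{k+1}-\varepsilon p_{k+1}$. With $r=1-2\varepsilon$ and $u_k=P(-t_k)$, we obtain
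$$t_{k+1}=\frac{t_k+2vp_{k+1}}r,\qquad u_k=p_{k+1}+\frac{t_k+t_{k+1}}{1-\varepsilon}=p_{k+1}+\sum_{j=1}^{k+1}c_{kj}p_j.\tag{6.4}$$
The weights $c_{kj}$ are positive and depend only on $\varepsilon$. Their sum is
$$\ell_k=r^{-k}+r^{-k-1}-2\ge2\varepsilon(2k+1).\tag{6.5}$$

For a sequence $a=(a_k)_{k\ge0}$, define $p_j$ for $j\ge1$ by $Q(p_j)=a_jQ(z)$. Define $u_k$ by the last expression in (6.4), and put
$$\mathcal T_z(a)_k=1-Q(u_k)/Q(z).$$
By (3.1), the sequence $a_k^h=Q(P(t_k))/\delta$ satisfies
$$|a_0^h-\tfrac12|\le\xi_1/\delta,\qquad\|a^h-\mathcal T_z(a^h)\|_\infty\le\xi_1/\delta.\tag{6.6}$$
Since $P$ is positive and nonincreasing, all its terms are within $\xi_1/\delta$ of $[1/2,1]$.

An exact rule would thus give a fixed point of $\mathcal T_z$ whose first term is $1/2$. The next lemma measures the failure of this extra condition.

**Lemma 6.2.** *Let $\mathcal Z$ be a compact interval in $[Q^{-1}(0.1),\infty)$. There is a connected complex neighbourhood of $\mathcal Z$, independent of $\varepsilon$, on which $\mathcal T_z$ has a holomorphic fixed point $a(z)$ with all terms within $1/4$ of $[1/2,1]$. It is real for real $z$. For $z\in\mathcal Z$ and $\delta=Q(z)$, the function $F(z)=a_0(z)-1/2$ satisfies*
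$$\Delta^*(\varepsilon,\delta)\ge\exp\big(-\varepsilon^{-8}|F(z)|^{-4}\big).\tag{6.7}$$

**Proof.** Put $y_k=(u_k^2-p_{k+1}^2)/2$. The differential of $\mathcal T_z$ is
$$d\mathcal T_z(a)_k=-e^{-y_k}\Big(da_{k+1}+\sum_jc_{kj}\frac{\phi(p_{k+1})}{\phi(p_j)}\,da_j\Big).$$

Suppose first that $z\in\mathcal Z$ and that all $a_j\in[1/2,1]$. Then $p_j\in[z,z']$ and $y_k\ge p_{k+1}\sum_jc_{kj}p_j\ge z^2\ell_k$. The function $x\phi(x)$ decreases on $[1,\infty)$, and $\phi(z)\le2\phi(z')$ because $\phi/Q$ increases. Since $zz'\ge1.28\times1.64$,
$$\sum_jc_{kj}\frac{\phi(p_{k+1})}{\phi(p_j)}\le\frac{\phi(z)}{zz'\phi(z')}\,y_k\le0.96\,y_k .$$

Next let $\mathcal K$ be the closed convex set of complex sequences with all terms within $\nu$ of $[1/2,1]$, and let $z$ be within $\nu$ of $\mathcal Z$. Then $p_j$, $\phi(p_j)$, $u_k-p_{k+1}$ and $y_k$ differ by factors $1+O(\nu)$ from their values at the nearest real data, uniformly in $j$, $k$ and $\varepsilon$. Fix $\nu<1/4$ so small that
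$$\operatorname{Re}y_k\ge\ell_k,\qquad\sum_jc_{kj}\Big|\frac{\phi(p_{k+1})}{\phi(p_j)}\Big|\le0.98\operatorname{Re}y_k .$$
Use $ye^{-y}\le1-e^{-y}$ and integrate along a segment. For $a,a'\in\mathcal K$, this gives numbers $0\le\kappa_k\le e^{-\ell_k}$ with
$$|\mathcal T_z(a)_k-\mathcal T_z(a')_k|\le\kappa_k|a_{k+1}-a'_{k+1}|+0.98(1-\kappa_k)\|a-a'\|_\infty.\tag{6.8}$$

Thus $\mathcal T_z$, followed by coordinatewise projection on $\mathcal K$, is a strict contraction. Let $a(z)$ be its fixed point, which is real for real $z$. Suppose that $a'\in\mathcal K$ satisfies
$$|a'_k-\mathcal T_z(a')_k|\le\xi_1+\xi_2(1-e^{-\ell_k})\qquad\text{for all }k.$$
We have $|a_k(z)-a_k'|\le|\mathcal T_z(a(z))_k-a_k'|$. Iterate (6.8) in $k$, using
$$\sum_{j\ge k}\kappa_k\cdots\kappa_{j-1}(1-\kappa_j)\le1,\qquad\sum_{j\ge k}\kappa_k\cdots\kappa_{j-1}\le\sum_{i\ge0}e^{-2\varepsilon i^2}\le C\varepsilon^{-1/2}.$$
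The result is
$$\|a(z)-a'\|_\infty\le C(\xi_1\varepsilon^{-1/2}+\xi_2).\tag{6.9}$$

Let $\bar z\in\mathcal Z$ with $|z-\bar z|\le\nu/2$. Take $a'=a^q$, the sequence of the rule $q$ at $\delta=Q(\bar z)$. By Proposition 3.1 it satisfies (6.6) at $\bar z$, with $\xi_1=O(\varepsilon)$. Moreover
$$\mathcal T_z(a')_k-1+a'_{k+1}=\frac{Q(p_{k+1})-Q(u_k)}{Q(z)}$$
is holomorphic in $z$ and is $O(\min(1,\ell_k))$. By Cauchy's inequality, (6.9) applies with $\xi_1=O(\varepsilon)$ and $\xi_2=O(|z-\bar z|)$.

Hence, on a fixed neighbourhood of $\mathcal Z$, all terms of $a(z)$ are within $\nu/2$ of $[1/2,1]$. The projection is then inactive, so $a(z)$ is a fixed point of $\mathcal T_z$. It is holomorphic by the implicit function theorem.

Finally, let $z\in\mathcal Z$ with $F(z)\ne0$, and put $\xi=\varepsilon^2|F(z)|\le\varepsilon^2$. If (6.7) failed, Lemma 6.1 would give a rule satisfying (6.6) with $\xi_1\le C\varepsilon|F(z)|$. Then (6.9) would give $|F(z)|\le C\varepsilon^{1/2}|F(z)|$, which is false for small $\varepsilon$. □

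## 7 Coverage error: lower bound

It remains to show that $F$ is not too small. We continue it to values of $z^2$ of order $1/\varepsilon$, where it can be computed, and then use the subharmonicity of $\log|F|$. In this section $\mathcal Z=[Q^{-1}(0.1),z_1]$, where $z_1$ is any fixed number larger than a suitable absolute constant.

**Lemma 7.1.** *For small $\varepsilon$, $\int_{\mathcal Z}\log(1/|F(z)|)\,dz\le C/\varepsilon$.*

**Proof.** *Continuation of $F$.* Let $|\arg z|<\pi/4$, $\zeta=z^2$ and $s=\operatorname{Re}\zeta/|\zeta|$. For a large absolute constant $B$, consider the region
$$\mathcal G=\big\{\zeta:\ s^5>B\max(1/|\zeta|,\varepsilon|\zeta|)\big\}.$$
In this step the constants are absolute and independent of $B$. We use the expansion $\phi(x)/Q(x)=x+O(1/|x|)$ for large $x$ with $|\arg x|\le\pi/3$ (Abramowitz and Stegun (1972), 7.1.23).

Call a sequence *allowed* if $\operatorname{Re}a_j\ge1/4$ and $|a_j|\le3/s$ for all $j$. Then $|\log a_j|\le C/s$. The equation $\int_z^{p_j}\phi/Q=-\log a_j$ has a unique solution with $|p_j-z|\le1$, and $p_j=z\{1+O(1/(s|\zeta|))\}$. This defines $\mathcal T_z(a)$ holomorphically.

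With $x_k=\ell_k+\ell_k^2/2$, (6.4) gives
$$\int_{p_{k+1}}^{u_k}\phi/Q=\zeta x_k+O(x_k/s).$$
Hence $\mathcal T_z(a)_k=1-e^{-\zeta x_k}a_{k+1}+e_k(a)$, where
$$|e_k(a)|\le\frac{Cx_k}{s^2}\,e^{-x_k\operatorname{Re}\zeta/2}\le\frac{C}{s^3|\zeta|}\big(1-|e^{-\zeta x_k}|\big).$$

For a bounded sequence $g$, the bounded solution of $a_k+e^{-\zeta x_k}a_{k+1}=g_k$ is
$$(\mathcal Lg)_k=\sum_{j\ge0}(-1)^je^{-\zeta(x_k+\dots+x_{k+j-1})}g_{k+j}.$$
The fixed point equation therefore reads
$$a=\mathcal L1+\mathcal Le(a),\qquad\|\mathcal Le(a)\|_\infty\le\frac C{s^3|\zeta|}\le\frac CB.\tag{7.1}$$

Put $a_k^\circ=1/(1+e^{-\zeta x_k})$. For every $x\ge0$, the number $1/(1+e^{-\zeta x})$ has real part at least $1/2$ and modulus at most $2/s$. Since $x_{k+1}-x_k\le C\varepsilon(1+x_k)$ and $\operatorname{Re}\zeta\ge1$, we get $|a_{k+1}^\circ-a_k^\circ|\le C\varepsilon|\zeta|/s^2$.

The difference $\mathcal L1-a^\circ$ is the image under $\mathcal L$ of the sequence $e^{-\zeta x_k}(a_k^\circ-a_{k+1}^\circ)$. By (6.5), $\mathcal L$ has norm at most $C(\varepsilon s|\zeta|)^{-1/2}$. Thus
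$$\|\mathcal L1-a^\circ\|_\infty\le C(\varepsilon|\zeta|/s^5)^{1/2}\le CB^{-1/2}.$$

For large $B$, the map in (7.1) sends every allowed sequence to within $1/20$ of $a^\circ$. The ball of radius $1/4$ about $a^\circ$ is allowed. By Cauchy's inequality, the map is therefore a contraction on the ball of radius $1/8$. So there is exactly one allowed fixed point, and it is holomorphic in $\zeta$.

For real $z\in\mathcal Z$ with $\zeta\in\mathcal G$, the fixed point of Lemma 6.2 is allowed, so the two coincide. We keep the notation $F=a_0-1/2$. As $|\zeta x_0|\le C/B$, we have $|F|\le1$ on $\mathcal G$.

*One value of $F$.* Fix $0<\zeta_0<1/B$, take $\zeta=\zeta_0/\varepsilon$, and let $\varepsilon\to0$. Then $\zeta x_k\to2\zeta_0(2k+1)$. By (7.1), (6.5) and dominated convergence,
$$F\longrightarrow\frac12\sum_{j\in\mathbb Z}(-1)^je^{-2\zeta_0j^2}=\sqrt{\frac{\pi}{8\zeta_0}}\sum_{j\in\mathbb Z}e^{-\pi^2(j+1/2)^2/(2\zeta_0)}>0,\tag{7.2}$$
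where the equality is Poisson's summation formula.

*Return to $\mathcal Z$.* The function $S=\log(1/|F|)$ is nonnegative and superharmonic on $\mathcal G$. Put $M=70(2B)^{1/5}$ and
$$u(\zeta)=\operatorname{Re}\Big[\zeta^{-1}\big(1+M\zeta^{-1/5}-M(\varepsilon\zeta)^{1/5}\big)\Big],\qquad\operatorname{Re}\zeta\ge0,\ |\zeta|\ge M^5 .$$
With $\omega=\arg\zeta$,
$$|\zeta|\,u=s+M|\zeta|^{-1/5}\cos(6\omega/5)-M(\varepsilon|\zeta|)^{1/5}\cos(4\omega/5).$$
Here $\cos(4\omega/5)\ge0.3$ always, and $\cos(6\omega/5)\le-0.1$ when $s\le0.1$. Treating $s\le0.1$ and $s>0.1$ separately, we find that $u\ge0$ implies
$$70s\ge M\max\big(|\zeta|^{-1/5},(\varepsilon|\zeta|)^{1/5}\big).$$

Hence the set $\{u>0,\ |\zeta|>M^5\}$ has compact closure in $\mathcal G$. On its boundary $u$ vanishes, except on part of the arc $\mathcal C=\{|\zeta|=M^5,\ s\ge1/70\}$, where $u\le1$. The minimum principle gives $S\ge u\min_{\mathcal C}S$ on this set. With $\zeta_0=(2M)^{-5}$ we have $u(\zeta_0/\varepsilon)\ge\varepsilon/(2\zeta_0)$. So (7.2) yields
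$$\min_{\mathcal C}S\le C/\varepsilon.\tag{7.3}$$

We finish with the weak Harnack inequality in the following form. Let a bounded domain contain a compact set $\mathcal C$ and a closed segment $I$. Then $\int_IS\le C\min_{\mathcal C}S$ for every nonnegative superharmonic $S$ on the domain, with $C$ depending only on the three sets.

By the Riesz decomposition (Ransford (1995)), it suffices to check this for positive harmonic functions and for Green functions. Choose a relatively compact connected neighbourhood of $I\cup\mathcal C$. Harnack's inequality covers harmonic functions, and Green functions with pole outside this neighbourhood. For a pole inside it, the integral is bounded above and the minimum is bounded away from zero.

For small $\varepsilon$, a fixed neighbourhood of the arc $\mathcal C$ lies in $\mathcal G$. Applying the inequality there, (7.3) shows that $S\le C/\varepsilon$ at some real point within distance 1 of $M^5$. If $z_1^2\ge M^5+1$, the corresponding $z$ belongs to $\mathcal Z$. A second application, on the neighbourhood in Lemma 6.2, gives $\int_{\mathcal Z}S\le C\min_{\mathcal Z}S\le C/\varepsilon$. □

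**Proposition 7.2.** *Let $I$ be a compact interval in $(0,0.1]$. There are $C$ and $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $L\ge1$,*
$$\Delta^*(\varepsilon,\delta)\ge\exp(-e^{L/\varepsilon})$$
*for every $\delta\in I$ outside a set of Lebesgue measure at most $C/L$.*

**Proof.** Choose $\mathcal Z$ to contain $Q^{-1}(I)$. If the inequality fails at $\delta=Q(z)$, then (6.7) gives, for small $\varepsilon$,
$$4\log\frac1{|F(z)|}\ge\frac L\varepsilon-8\log\frac1\varepsilon\ge\frac L{2\varepsilon}.$$
By Lemma 7.1 and Markov's inequality, these $z$ form a set of measure at most $C/L$. The same holds for their images under $Q$, since $|Q'|\le1$. □

Propositions 5.1 and 7.2 together give (1.1).
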